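# Where Bad Minima Are Born: a Local-to-Global Principle for Loss Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some non-convex models, such as linear networks with the quadratic loss, have no bad local minima for any choice of labels. We show that this global property has a local cause. For any closed functional space and any smooth loss with positive definite Hessian, we consider the targets at which a bad minimum merges with a better point or escapes to infinity. Under a connectedness assumption, we prove that either no target has a bad minimum, or this set has codimension at most two. In particular, a compact connected functional space has no bad minima as soon as each of its points has a neighborhood with none, however singular the space is. At smooth points the obstruction is a single third derivative. For compact connected manifolds, linear networks and low-rank semidefinite factorizations, three properties are therefore equivalent when required of all targets: there are no bad minima; all pure saddles are strict; the part of the caustic produced by minima has codimension at least two.

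## 1 Introduction

A central problem in the theory of learning is to understand why certain non-convex losses have no non-global ("bad") local minima. The known proofs are tied to particular models, and rely on global devices such as a singular value decomposition or a dual certificate.

Trager, Kohn & Bruna (2020) looked for a geometric reason. They separated the *pure* critical points of a network, which belong to its functional space, from the *spurious* ones created by the parameterization. For linear networks with the quadratic loss, they observed that the caustic of the functional space degenerates to codimension two, and they suggested that caustics could be useful for other models too.

A degenerate caustic explains why the number of critical points does not change with the target. It does not explain why only one of them is a minimum: several minima could coexist and be permuted as the target moves around the caustic. Nor is it necessary for the absence of bad minima (Example 11). The goal of this paper is to find the condition that is both necessary and sufficient. We study the losses

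$$\ell_u(x)=F(x)-\langle u,x\rangle,\qquad x\in\mathcal M\subset\mathbb R^n,$$

where $F$ is convex, the *target* $u$ encodes the labels, and $\mathcal M$ is any closed set. Informally, we prove that if some target has a bad minimum, then there are many targets at which a bad minimum is born. Such births can be seen in arbitrarily small pieces of $\mathcal M$.

**Related work.** The absence of bad minima for linear networks was proved by Baldi & Hornik (1989), Kawaguchi (2016) and Laurent & von Brecht (2017). In low-rank problems it is usually established together with strictness of saddles (Ge et al., 2017). We are not aware of an earlier result that deduces the first property from the second. Discriminants of distance functions are studied by Draisma et al. (2016) and, for polynomial networks, by Arjevani et al. (2025).

For the quadratic loss, our question is close to the two-piece property of Banchoff (1970) and to the theory of taut submanifolds (see Cecil, 2026). There the passage from global to local is classical. The strongest converse we know is due to Wiesendorf (2026), after Thorbergsson (1983) and Wiesendorf (2014): a compact connected embedded Dupin submanifold is taut, and so has no bad minima. The Dupin condition excludes folds of *every* index and forces the manifold to be algebraic. We draw conclusions only about minima, but we assume only what is necessary, and we allow singular spaces and non-quadratic losses.

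Our proof adapts two classical ideas. Covering arguments were used by Warner (1967) and Hebda (1981) for first conjugate and focal points of multiplicity at least two. (For real determinantal varieties the generic multiplicity is one.) Studying a set of minimizers through linear functions on it is Kuiper's method of top-sets. The model for our local-to-global statement is the Tietze–Nakajima theorem, by which a closed, connected, locally convex set is convex (Tietze, 1928).

| Functional space | No target has a bad minimum if and only if |
|---|---|
| any compact connected set | this holds in a neighborhood of each point |
| closed set with connected dense smooth locus | the bifurcation set has zero $(n-2)$-dimensional measure |
| compact connected manifold, or matrices of bounded rank | all pure saddles are strict, for all targets |

*Table 1: Exact conditions, valid for every smooth loss with positive definite Hessian.*

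**Main contributions.**

- We prove that bad minima force a bifurcation set of codimension at most two (Theorem 5). The bound is sharp, and it implies that the absence of bad minima is a local property (Corollary 6).
- We reduce the condition at smooth points to the vanishing of one third derivative (Theorem 7).
- For linear networks and semidefinite factorizations, we show that strictness of the pure saddles for all targets implies, by itself, that there are no bad minima (Corollary 9).

**Notation.** Smooth means $C^\infty$. We write $\mathcal H^k$ for Hausdorff measure, and dimension means Hausdorff dimension. The *smooth locus* of $\mathcal M$ consists of the points near which $\mathcal M$ is a submanifold. We assume $n\ge2$.

## 2 Preliminaries

### 2.1 Losses and targets

Let $\mathcal M\subset\mathbb R^n$ be nonempty and closed. For example, $\mathcal M$ may be the closure of the set of predictions of a network on a sample. Let $F:\mathbb R^n\to\mathbb R$ be smooth with positive definite Hessian. Then $\nabla F(\mathbb R^n)$ is open and convex (Rockafellar, 1970, Theorem 26.5). We fix any open convex set of targets $\mathcal U$ with

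$$\nabla F(\mathcal M)\subset\mathcal U\subset\nabla F(\mathbb R^n).$$

The functions $\ell_u$ are coercive, locally uniformly in $u\in\mathcal U$. Up to constants, $F=\frac12\|x\|^2$ gives the quadratic loss, and $F=\sum_i\log(1+e^{x_i})$ gives the logistic loss with soft labels. Minima always refer to the restriction $\ell_u|_{\mathcal M}$ unless we say otherwise.

**Definition 1.** A set $V\subset\mathcal M$ is *benign* if, for every $u\in\mathcal U$, every local minimum of $\ell_u|_V$ is a global minimum of $\ell_u|_V$.

The point $x$ is the unique minimizer of $\ell_{\nabla F(x)}$ on $\mathbb R^n$. We will often *slide* a target $u$ towards $x$, by setting

$$u_t=(1-t)u+t\nabla F(x),\qquad \ell_{u_t}=(1-t)\ell_u+t\,\ell_{\nabla F(x)}.\tag{1}$$

**Lemma 2.** *If $\mathcal M$ is not benign, then all targets in some nonempty open set have a bad minimum.*

*Proof.* Let $x$ be a bad minimum for $u$. By (1), it is a strict local minimum for $u_t$ when $t>0$, and it is still bad when $t$ is small. A strict bad minimum persists under small changes of the target. ∎

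### 2.2 Bifurcations and folds

**Definition 3.** A pair $(x,u)\in\mathcal M\times\mathcal U$ is a *bifurcation* if there are targets $u_j\to u$ and points $x_j,y_j\to x$ of $\mathcal M$ such that $x_j$ is a local minimum of $\ell_{u_j}$ and $\ell_{u_j}(y_j)<\ell_{u_j}(x_j)$. There is a *bifurcation at infinity* with target $u$ if there are $u_j\to u$ and local minima $x_j$ of $\ell_{u_j}$ with $\|x_j\|\to\infty$. The *bifurcation set* $\mathcal B\subset\mathcal U$ consists of the targets of all bifurcations. A point $x\in\mathcal M$ is *ordinary* if $(x,\nabla F(x))$ is not a bifurcation.

A diagonal argument shows that $\mathcal B$ is closed in $\mathcal U$. If $\mathcal M$ is benign, then $\mathcal B=\emptyset$. A smooth critical point with positive definite Hessian is never a bifurcation, because all nearby losses are convex in a fixed chart. In particular, smooth points are ordinary.

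There are no bifurcations at infinity if $\mathcal M$ is compact. The same holds if $\mathcal M$ is a cone, since convexity along the segment $[0,x]$ gives $\ell_u(x)\le\ell_u(0)$ at every local minimum $x$.

**Definition 4.** A *second-order point* of $\ell_u$ is a critical point in the smooth locus with positive semidefinite Hessian. The *first caustic* is the set of targets having a second-order point with singular Hessian. A *minimal fold* is a second-order point whose Hessian has a one-dimensional kernel $\mathbb Re$, with $D^3\ell_u(e,e,e)\neq0$.

Since $e$ lies in the kernel, this third derivative does not depend on the chart.

## 3 Main results

Proofs not given here are in the appendix.

### 3.1 The local-to-global principle

**Theorem 5.** *Assume that $\mathcal H^{n-2}(\mathcal B)=0$. Then $\mathcal M$ is a finite union of closed sets $X_1,\dots,X_N$ such that:*

1. *for almost every target there are exactly $N$ local minima, and the $i$-th one is a global minimum on $X_i$;*
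2. *no ordinary point lies in two of the sets, and none of the sets is contained in the union of the others.*

*If moreover the ordinary points contain a connected dense subset of $\mathcal M$, then $\mathcal M$ is benign.*

Suppose for instance that the smooth locus is connected and dense. Then either $\mathcal M$ is benign and $\mathcal B$ is empty, or $\mathcal B$ has dimension at least $n-2$.

**Corollary 6.** *A compact connected set is benign if and only if each of its points has a relatively open neighborhood that is benign.*

*Proof.* If such neighborhoods exist, there are no bifurcations. So $\mathcal B=\emptyset$, all points are ordinary, and Theorem 5 applies. The converse is trivial. ∎

### 3.2 Caustics and strict saddles

We say that $\mathcal M$ has *negligible singularities* if the targets of bifurcations at singular points or at infinity form an $\mathcal H^{n-2}$-null set. This is necessary for $\mathcal M$ to be benign, and it holds trivially for compact manifolds.

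**Theorem 7.** *Assume that the smooth locus of $\mathcal M$ is connected and dense, and that the singularities are negligible. The following are equivalent.*

- (a) *$\mathcal M$ is benign.*
- (b) *For every target, every second-order point is a global minimum.*
- (c) *For every target, every second-order point is a local minimum (all saddles are strict).*
- (d) *No target has a minimal fold.*
- (e) *The first caustic has dimension at most $n-2$.*

*If these conditions fail, then all targets on some smooth hypersurface have a minimal fold.*

Condition (d) involves only the derivatives of $\mathcal M$ and $F$ up to order three, one point at a time. It never compares the loss at two different points.

### 3.3 Application to linear networks

Let $\mathcal M_r$ be the set of $p\times q$ matrices of rank at most $r$, where $1\le r<\min(p,q)$. It is the image of a non-filling linear network $\mu(W_h,\dots,W_1)=W_h\cdots W_1$ with smallest width $r$.

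For $1\le r<p$, let $\mathcal P_r$ be the image of $\mu(Y)=YY^T$, $Y\in\mathbb R^{p\times r}$, in the space of symmetric matrices. It is the functional space of a network with $r$ quadratic neurons and unit output weights.

In both cases the smooth locus consists of the matrices of rank $r$, and it is connected and dense.

**Proposition 8.** *For every $F$, the sets $\mathcal M_r$ and $\mathcal P_r$ have negligible singularities.*

The pure critical points of $L_u=\ell_u\circ\mu$ are the critical points at which $\mu$ takes a value of rank $r$.

**Corollary 9.** *For both parameterizations $\mu$ and every $F$, the following are equivalent:*

- *no $L_u$ has a bad local minimum;*
- *for every $u$, each pure critical point of $L_u$ is a local minimum or has a negative Hessian eigenvalue;*
- *the functional space has no minimal folds.*

**Example 10.** We illustrate condition (d) in a case whose conclusion can also be reached by singular value inequalities. Let $F(PWQ)=F(W)$ for all orthogonal $P,Q$, and let $W$ be a critical point of rank $r$ in $\mathcal M_r$. The matrix $u-\nabla F(W)$ is normal to $\mathcal M_r$, so we can choose orthonormal bases in which it is diagonal together with $W$.

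Consider the sign changes of rows and columns that fix all diagonal matrices. They fix $W$ and $u$, so they preserve any one-dimensional kernel $\mathbb Re$ of the Hessian. If one of them reverses $e$, the third derivative vanishes. Otherwise $e$ is diagonal and tangent to $\mathcal M_r$. Then $W+\mathbb Re\subset\mathcal M_r$, so the Hessian is positive on $e$, a contradiction. Hence $\mathcal M_r$ is benign for all orthogonally invariant $F$.

### 3.4 Sharpness

**Example 11 (only the first caustic matters).** Take the quadratic loss on the ellipsoid $\|y\|^2/4+\|z\|^2=1$ in $\mathbb R^2\times\mathbb R^2$. At a critical point the Lagrangian has Hessian $\mathrm{diag}(\alpha,\alpha,\beta,\beta)$. The tangent space meets both coordinate planes nontrivially, so $\alpha,\beta\ge0$ at a second-order point. The Lagrangian is then convex, and the point is a global minimum. However, the full caustic contains the hypersurface obtained by rotating the evolute of an ellipse.

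**Example 12 (codimension two occurs).** Take the logistic loss on $\mathbb R^4=\mathbb C^2$, written $F(z,w)=F_0(z)+F_0(w)$, with targets $u=(u',u'')\in(0,1)^4$. Choose a smooth $\psi:\mathbb C\to\mathbb C$ that vanishes only at $\pm1$, equals $(z-1)^5$ near $1$, equals $(\bar z+1)^5$ near $-1$, and equals $1$ outside a disk. This is possible because the two winding numbers cancel. The set

$$\mathcal M=\{w^2=\varepsilon^2\psi(z)\}$$

has a connected dense smooth locus.

The branches of $\sqrt\psi$ have bounded first and second derivatives, and are constant outside the disk. For small $\varepsilon$, every $\ell_u$ therefore has a positive definite Hessian in the coordinate $z$. Thus the caustic is empty. Bifurcations can only occur at $(\pm1,0)$, and they require $u'=\nabla F_0(\pm1)$. So $\dim\mathcal B\le2=n-2$. Yet for large $z$, the point $(z,-\varepsilon)$ is a bad minimum for the target $\nabla F(z,\varepsilon)$.

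**Example 13 (the principle belongs to functional space).** Let $\mu(\theta)=\theta^3-3\theta$ and $L_u=(\mu-u)^2$. For all $u$, every second-order point of $L_u$ is a local minimum, and no sufficiently short interval contains a local minimum together with a better point. Still, $\theta=1$ is a bad minimum when $u<-2$. It is spurious, since the functional space is $\mathbb R$.

## 4 Conclusions

We have shown that the absence of bad minima for all targets is a local property of the functional space and the loss. At smooth points, the only obstruction is a minimal fold. This turns the degenerate caustic observed by Trager, Kohn & Bruna into an exact criterion, once the caustic is restricted to minima.

The results have three limits. They concern a convex family of targets, and not a single dataset. They do not control spurious minima of a general parameterization. Finally, bifurcations at singular points must be estimated for each model, as we did in Proposition 8. It would be interesting to do this for polynomial and ReLU networks.

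## A Appendix

### A.1 Small sets

We use two published results.

- **(T1)** If $h:\mathbb R^n\to\mathbb R$ is convex and $1\le k\le n$, then the set of points where the subdifferential $\partial h$ has dimension at least $k$ has dimension at most $n-k$ (Anderson & Klee, 1952; Alberti et al., 1992).
- **(T2)** A smooth map sends the set where its rank is at most $k$ to a set of dimension at most $k$ (Federer, 1969, Theorem 3.4.3).

The next fact is also standard.

**Lemma 14.** *Let $O\subset\mathbb R^n$ be open and convex, and let $S$ be closed in $O$. If $\mathcal H^{n-1}(S)=0$, then for each $u\in O\setminus S$ the segment $[u,u']$ misses $S$ for almost every $u'\in O$, so $O\setminus S$ is connected. If $\mathcal H^{n-2}(S)=0$, then $O\setminus S$ is also simply connected.*

*Proof.* The excluded points $u'$ lie in the image of the $\mathcal H^n$-null set $S\times[1,\infty)$ under the locally Lipschitz map $(s,\lambda)\mapsto u+\lambda(s-u)$. For the second claim, let $u$ also vary along a polygonal loop in $O\setminus S$. The same count shows that the cone over the loop misses $S$ for almost every apex $u'$. ∎

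### A.2 Proof of Theorem 5

Write $\Gamma_u$ for the set of local minima of $\ell_u$, and $\Gamma=\{(x,u):x\in\Gamma_u\}$. We will show that the connected components of the sets $\Gamma_u$ form a covering space of a simply connected set of targets. Convexity will then identify the sheets of this covering.

**Step 1: clusters.** By the definition of $\mathcal B$ and compactness, each target outside $\mathcal B$ is the center of a ball $B\subset\mathcal U\setminus\mathcal B$ for which there is $\delta>0$ with the following property:

> $(\ast)$ The sets $\Gamma_u$, $u\in B$, are uniformly bounded, and each $x\in\Gamma_u$ minimizes $\ell_u$ on $\{y\in\mathcal M:\|y-x\|<\delta\}$.

The minimizing property passes to limits. Hence the projection of $\Gamma$ to the targets is proper over $\mathcal U\setminus\mathcal B$. Two points of $\Gamma_u$ at distance less than $\delta$ have the same loss. So $\ell_u$ is locally constant on the compact set $\Gamma_u$, and takes finitely many values there.

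A *cluster* is a nonempty open and closed subset $K\subset\Gamma_u$ on which $\ell_u$ is constant. Choose a compact neighborhood $V$ of $K$ in $\mathcal M$ that lies in the open $\delta$-neighborhood of $K$ and satisfies $V\cap\Gamma_u=K$. We can take $V$ from a fixed countable family, namely the intersections of $\mathcal M$ with finite unions of closed rational balls.

By $(\ast)$, the minimizers of $\ell_u$ on $V$ are exactly the points of $K$. For $u'$ near $u$, the minimizers of $\ell_{u'}$ on $V$ therefore lie in the relative interior of $V$, and belong to $\Gamma_{u'}$. We say that clusters *persist*. By properness, all points of $\Gamma_{u'}\cap V$ approach $K$ as $u'\to u$.

The function

$$h_V(u')=\max_{x\in V}\big(\langle u',x\rangle-F(x)\big)$$

is convex, and $K\subset\partial h_V(u)$. Let $S_k$ be the set of targets outside $\mathcal B$ having a cluster whose affine span has dimension at least $k$. By (T1), $\dim S_k\le n-k$, and $S_k$ is empty if $k>n$.

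Call a target *generic* if it lies outside $\mathcal B\cup S_1$. Almost every target is generic. The local minima of a generic target have pairwise distinct losses, so they are at least $\delta$ apart.

**Step 2: codimension one.** Let $B$ satisfy $(\ast)$, and let $\Gamma'$ be open and closed in the part of $\Gamma$ over $B$. We claim that $\#\Gamma'_u$ is the same for all generic $u\in B$.

Let $u\in B\setminus S_2$. Each cluster lies in a line and in a level set of a strictly convex function, so it has at most two points. Thus $\Gamma_u$ is finite and each of its points is a cluster. For generic $u'$ near $u$, there is at least one local minimum near each point of $\Gamma'_u$ by persistence, and at most one by $\delta$-separation. Since $\Gamma'$ is open and closed and the projection is proper, these are exactly the points of $\Gamma'_{u'}$.

So the targets near which the generic count is not constant form a closed subset of $B$ contained in $S_2$. By Lemma 14 its complement is connected, which proves the claim.

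We call this count the *degree* of $\Gamma'$. Every fiber $\Gamma'_u$ has at most $\deg\Gamma'$ connected components. Otherwise it would contain more than $\deg\Gamma'$ disjoint clusters, and these would persist to a generic target. In particular, $\Gamma_u$ has finitely many components, and each of them is a cluster.

**Step 3: codimension two.** Let $u\notin\mathcal B\cup S_3$, let $K$ be a component of $\Gamma_u$, and let $V$ be as in Step 1. Over a small ball around $u$, the local minima that lie in $V$ form an open and closed subset of $\Gamma$. We claim that its degree is one.

First, there is a vector $\eta$ such that $\langle\eta,\cdot\rangle$ has exactly one local maximum on $K$. This is clear if $K$ is a point. Otherwise $K$ lies in a plane and in a level set of $\ell_u$, and hence in a strictly convex closed curve $C$. A nonconstant linear function on the plane has one maximum and one minimum on $C$, and is strictly monotone between them. If $K=C$, any such function works. If $K$ is a proper arc, we choose one whose minimum on $C$ lies outside $K$.

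Now take generic targets $u_j=u+\varepsilon_j\eta_j$ with $\varepsilon_j\downarrow0$ and $\eta_j\to\eta$. Let $x_j\in\Gamma_{u_j}\cap V$, and suppose that a subsequence converges to $x\in K$. For $y\in K$ with $\|y-x\|<\delta$ and for large $j$, we have

$$\ell_{u_j}(x_j)\le\ell_{u_j}(y),\qquad \ell_u(x_j)\ge\ell_u(y).$$

The first inequality is $(\ast)$, and the second holds because $y$ minimizes $\ell_u$ on $V$. Subtracting gives $\langle\eta_j,x_j\rangle\ge\langle\eta_j,y\rangle$. Therefore $x$ is the unique local maximum of $\langle\eta,\cdot\rangle$ on $K$.

It follows that the sets $\Gamma_{u_j}\cap V$ shrink to a single point. They are nonempty and $\delta$-separated, so they are eventually singletons. This proves the claim.

**Step 4: global sheets.** Let $\Omega\subset\mathcal U\setminus\mathcal B$ be the set of centers of balls over which $\Gamma$ is a finite disjoint union of open and closed subsets of degree one. The set $\Omega$ is open, and by Step 3 its complement lies in $\mathcal B\cup S_3$. By Lemma 14, $\Omega$ is connected and simply connected.

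A subset of degree one has nonempty fibers by properness, and connected fibers by Step 2. Its fibers are thus components of the sets $\Gamma_u$. Again by properness, two such subsets that share a fiber agree over a neighborhood. Hence the components of $\Gamma_u$, for $u\in\Omega$, form a finite covering space of $\Omega$. This covering is trivial. So over $\Omega$ we have

$$\Gamma=\Gamma^1\sqcup\dots\sqcup\Gamma^N,$$

where each $\Gamma^i$ is open and closed and has nonempty connected fibers.

Let $-h_i(u)$ be the constant value of $\ell_u$ on $\Gamma^i_u$. Near each point, $h_i$ coincides with one of the functions $h_V$. So $h_i$ is locally convex, and each $x\in\Gamma^i_u$ is a local subgradient at $u$. If $[u,u']\subset\Omega$, convexity along this segment gives

$$h_i(u')\ge h_i(u)+\langle u'-u,x\rangle=-\ell_{u'}(x).$$

By Lemma 14 and continuity, this holds for all $u'\in\Omega$. Define $X_i$ as the closure of $\bigcup_{u\in\Omega}\Gamma^i_u$. We have shown that

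$$\text{for every }u\in\Omega,\text{ the points of }\Gamma^i_u\text{ minimize }\ell_u\text{ on all of }X_i.\tag{2}$$

Generic targets lie in $\Omega$, so this proves statement 1.

**Step 5: how the sets $X_i$ meet.** Let $x\in\mathcal M$, and take generic targets $u_j\to\nabla F(x)$. On any closed set containing $x$, the minimizers of $\ell_{u_j}$ converge to $x$. Applied to $\mathcal M$, this shows that the $X_i$ cover $\mathcal M$.

If $x\in X_i\cap X_k$ with $i\ne k$, then by (2) both $\Gamma^i_{u_j}$ and $\Gamma^k_{u_j}$ converge to $x$. Their losses are different, so $x$ is not ordinary.

Next we find a point of $X_i$ outside the other sets. Fix a closed ball $B\subset\Omega$ on which $(\ast)$ holds. For $u\in B$ and $x\in\Gamma^i_u$, define $u_t$ by (1). By compactness, there is a single $t\in(0,1)$ such that, for all these pairs, $\ell_{u_t}>\ell_{u_t}(x)$ on the sphere of radius $\delta$ around $x$ in $\mathbb R^n$. By convexity, the same holds outside the sphere. Inside it we use $(\ast)$ and (1). Thus $x$ is a global minimum of $\ell_{u_t}$ on $\mathcal M$.

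Let $T$ be the compact set of all these targets $u_t$. For two pairs $(x,u)$ and $(x',u')$, property (2) gives $\langle u-u',x-x'\rangle\ge0$. Hence

$$\langle u_t-u'_t,\,x-x'\rangle\ \ge\ t\,\langle\nabla F(x)-\nabla F(x'),\,x-x'\rangle\ \ge\ c\,\|x-x'\|^2$$

for some $c>0$. So $x$ is a Lipschitz function of $u_t$, and so is $u=(u_t-t\nabla F(x))/(1-t)$. The ball $B$ is then a Lipschitz image of $T$. Consequently $T$ has positive measure and contains a generic target $v$.

The global minimum of $\ell_v$ is attained at a point $x\in X_i$. By (2) its value is $-h_i(v)$. For $k\neq i$, the minimum on $X_k$ is $-h_k(v)$, which is different because $v$ is generic. Thus $x\notin X_k$. This proves statement 2.

Finally, let $D$ be a connected dense set of ordinary points. The sets $D\cap X_i$ are closed in $D$, are disjoint, and cover $D$. Each is nonempty, because $X_i$ contains the nonempty relatively open set $\mathcal M\setminus\bigcup_{k\ne i}X_k$. Therefore $N=1$. Almost every target has a single local minimum, and Lemma 2 shows that $\mathcal M$ is benign. ∎

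### A.3 Proof of Theorem 7

Let $x_0$ be a second-order point for the target $u_0$. In suitable orthonormal coordinates, $\mathcal M$ is a graph $x=(y,f(y))$ near $x_0$. Writing $u=(a,b)$ accordingly, we have

$$\ell_u=G(y,b)-\langle a,y\rangle,\qquad G(y,b)=F(y,f(y))-\langle b,f(y)\rangle.$$

Pairs consisting of a critical point and its target are parameterized by $(y,b)\in\mathbb R^n$. The target is $E(y,b)=(\nabla_yG,b)$, and the Hessian is $H(y,b)=D^2_yG$. Note that $\ker dE=\ker H\times\{0\}$.

Let $H_0=H(y_0,b_0)$, and let $b_t$ be the second component of the target (1) obtained by sliding $u_0$ towards $x_0$. Then

$$H(y_0,b_t)=(1-t)H_0+tP,\tag{3}$$

where $P$ is the restriction of $D^2F(x_0)$ to the tangent space. In particular, $P$ is positive definite.

**Lemma 15.** *Suppose that $\dim\ker H_0=1$. If $x_0$ is a minimal fold, then all targets on a smooth hypersurface through $u_0$ have a minimal fold. If no target has a minimal fold, then $(x_0,u_0)$ is not a bifurcation.*

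*Proof.* Use linear coordinates $y-y_0=(s,z)$ in which the $s$-axis is the kernel $\mathbb Re$. On a small box, and for $u$ near $u_0$, the loss is strictly convex in $z$. It has a unique minimizer in $z$, which defines a smooth point $x(s,u)\in\mathcal M$. Put

$$g(s,u)=\ell_u(x(s,u)),\qquad \varphi=\partial_sg.$$

Local minima of $\ell_u$ in the box correspond to local minima of $g(\cdot,u)$. Minimal folds correspond to points with $\varphi=\varphi_s=0$ and $\varphi_{ss}\ne0$.

The map $(\varphi,\varphi_s)$ is a submersion at $(0,u_0)$. Indeed $\nabla_ug=-x$, so $\nabla_u\varphi=-\partial_sx\ne0$. Moreover, sliding $u_0$ towards $x_0$ keeps $\varphi=0$, while by (3) it changes $\varphi_s$ at the rate $P(e,e)>0$.

Thus $\{\varphi=\varphi_s=0\}$ is a manifold of dimension $n-1$. If $\varphi_{ss}\ne0$, its projection to the targets is an immersion. This proves the first claim.

If there are no minimal folds, then $\varphi_{ss}$ vanishes on this manifold. By Hadamard's lemma,

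$$\varphi_{ss}=\alpha\varphi+\beta\varphi_s$$

near $(0,u_0)$, where $\alpha,\beta$ are smooth and bounded by a constant $C$. Fix a closed interval $I$ around $0$ whose length $l$ satisfies $Cl(1+l)<1$.

Suppose that $\varphi(\cdot,u)$ has two zeros in $I$, counted with multiplicity. Then $\varphi$ and $\varphi_s$ both vanish somewhere in $I$, so

$$\max_I|\varphi_s|\le l\max_I|\varphi_{ss}|\le Cl(1+l)\max_I|\varphi_s|.$$

This forces $\varphi(\cdot,u)\equiv0$. Hence $g(\cdot,u)$ is either constant on $I$ or has at most one critical point there. In both cases, each interior local minimum is a minimum on $I$. This excludes a bifurcation. ∎

The next argument perturbs a degenerate critical point, in the spirit of Ozawa (1986).

**Lemma 16.** *Suppose that no target has a minimal fold. For $k\ge1$, the targets having a second-order point with a $k$-dimensional kernel form a set of dimension at most $n-k-1$.*

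*Proof.* Let $K=\ker H_0$. We first show that the cubic form $c=D^3_yG(y_0,b_0)$ vanishes on $K$.

Suppose not. Let $e$ minimize $c(e,e,e)$ over the vectors of $K$ with $P(e,e)=1$, and call the minimum $-\gamma<0$. For $w\in K$ with $P(e,w)=0$, the first and second order conditions for this minimum give

$$c(e,e,w)=0,\qquad c(e,w,w)\ge-\tfrac\gamma2P(w,w).$$

So the form $c(e,\cdot,\cdot)+\gamma P$ is positive semidefinite on $K$, with kernel $\mathbb Re$.

For small $s$, the matrix $H(y_0+se,b_{s\tau})$ is positive definite on $K^\perp$. By (3), its Schur complement on $K$ equals $sR(s,\tau)$, where $R$ is smooth and

$$R(0,\tau)=\big(c(e,\cdot,\cdot)+\tau P\big)\big|_K.$$

At $(0,\gamma)$, the smallest eigenvalue of $R$ is zero, is simple, and has positive derivative in $\tau$. The implicit function theorem gives $\tau(s)$ for which it remains zero. For small $s>0$, the Hessian $H(y_0+se,b_{s\tau(s)})$ is then positive semidefinite, with a one-dimensional kernel close to $\mathbb Re$. The third derivative along this kernel is close to $-\gamma$. This is a minimal fold, a contradiction.

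Now let $\dim K=k$, and let $\sigma(y,b)$ be the sum of the $k$ smallest eigenvalues of $H$. This function is smooth near $(y_0,b_0)$. At a second-order pair with $k$-dimensional kernel, $\sigma=0$ and $d\sigma$ is the trace of $dH$ on that kernel.

By (3) we have $d\sigma\ne0$, so $\Sigma=\{\sigma=0\}$ is locally a hypersurface. By the first part of the proof, $\ker dE$ is tangent to $\Sigma$ at each of these pairs. Hence $E|_\Sigma$ has rank $n-1-k$ there. We conclude by (T2), using countably many charts. ∎

*Proof of Theorem 7.* Assume (a). By (3), a second-order point for $u$ is a local minimum for $u_t$ when $t>0$, and hence a global one. Letting $t\to0$ gives (b).

The implications (b) ⇒ (c) ⇒ (d) are clear, since a fold is not a local minimum. Lemma 16 gives (d) ⇒ (e). Lemma 15 gives (e) ⇒ (d), as well as the last sentence of the theorem.

Assume (d). A bifurcation at a smooth point is a limit of local minima, so it is a second-order point. Its Hessian is singular, and by Lemma 15 the kernel has dimension at least two. By Lemma 16, the targets of such points form an $\mathcal H^{n-2}$-null set. The singularities are negligible, so $\mathcal H^{n-2}(\mathcal B)=0$. Smooth points are ordinary, and Theorem 5 gives (a). ∎

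### A.4 Proofs of Proposition 8 and Corollary 9

The proof of the proposition is a limiting form of the usual rank-deficiency argument (see Journée et al., 2010).

*Proof of Proposition 8.* Both sets are cones, so there are no bifurcations at infinity. Let $(W,u)$ be a bifurcation with $\operatorname{rk}W<r$. Let $W_j\to W$ be the corresponding bad minima, with targets $u_j\to u$. Put $S_j=\nabla F(W_j)-u_j$ and $S=\nabla F(W)-u$.

*The set $\mathcal M_r$.* Let $a_jb_j^T$ be the $r$-th term of a singular value decomposition of $W_j$, scaled so that $\|a_j\|=\|b_j\|$. Then $a_j,b_j\to0$. The function

$$(a,b)\mapsto\ell_{u_j}(W_j-a_jb_j^T+ab^T)$$

has a local minimum at $(a_j,b_j)$, so its Hessian there is positive semidefinite. In the limit, $\langle S,ab^T\rangle\ge0$ for all $a,b$. Therefore $S=0$, that is, $u\in\nabla F(\mathcal M_{r-1})$. This set has codimension $(p-r+1)(q-r+1)\ge4$.

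*The set $\mathcal P_r$.* The first order condition gives $S_jW_j=0$, and hence $SW=0$. The argument above, with $aa^T$ in place of $ab^T$, gives $S\succeq0$.

If $S_j\succeq0$, then $W_j$ minimizes $\ell_{u_j}$ on the whole semidefinite cone, so it is not bad. Thus $S_j$ has a negative eigenvalue. This forces $\operatorname{rk}W_j=r$, since otherwise adding a small rank-one term would decrease the loss. So $S_j$ has at least $r+1$ nonpositive eigenvalues. As $S\succeq0$, we get $\dim\ker S\ge r+1$.

Let $d=\operatorname{rk}W$ and $m=\dim\ker S$, so that $m-d\ge2$. The symmetric matrices $W$ of rank $d$ form a manifold of dimension $n-\binom{p-d+1}2$. Given $W$, the matrix $S$ is a symmetric form on $\ker W$ of nullity $m-d$. It therefore depends on $\binom{p-d+1}2-\binom{m-d+1}2$ parameters. Hence the targets $u=\nabla F(W)-S$ lie in finitely many sets of dimension at most

$$n-\binom{m-d+1}2\le n-3.\qquad∎$$

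*Proof of Corollary 9.* Where $\mu$ takes a value of rank $r$, it is a submersion onto the smooth locus. For linear networks this is Theorem 4 of Trager et al. (2020), and for $YY^T$ it is immediate. Second-order points and local minima of rank $r$ therefore correspond under $\mu$. So the second condition of the corollary is condition (c) of Theorem 7, and the third is condition (d).

It remains to see that $L_u$ has a bad minimum exactly when $\ell_u$ has one on the functional space. For linear networks this is Proposition 10 of Trager et al. (2020), which holds for every smooth convex loss.

For $\mu(Y)=YY^T$, local minima of $\ell_u$ lift by continuity, and minima of rank $r$ descend because $\mu$ is a submersion. Let $Y$ be a local minimum of rank less than $r$. After a rotation, its last column is zero. The first and second order conditions then give $SY=0$ and $S\succeq0$, where $S=\nabla F(YY^T)-u$. So $Y$ is a global minimum.

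The first condition of the corollary is thus condition (a). The result follows from Theorem 7 and Proposition 8. ∎
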